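\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{example}{Example}

\title{Axiomatic Analysis of Medial Centrality Measures\\ with Arbitrarily Many Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ko\'sny and Skibski axiomatized Betweenness, Stress and Random Walk Betweenness Centralities for a single target node and left the case of many targets open. We characterize all three measures with arbitrarily many targets on the class of directed multigraphs. For Random Walk Betweenness, the walk is confined to nodes that can reach its target. The results hold with source and target weights, and also in the unweighted model, where every node is both a source and a target. Betweenness is characterized by six axioms, which are independent in the unweighted model. No axiom mentions distances or favours a direct link. The restriction to shortest paths is instead derived from the irrelevance of self-loops, combined with the other axioms.
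\end{abstract}

\section{Introduction}
Centrality measures quantify the importance of nodes in a network. Among them, \emph{medial centralities} reward a node for the traffic it carries between other nodes. The best known is Betweenness Centrality~\cite{Freeman}, which adds up, over all sources and all targets, the fraction of shortest paths that visit the node. Stress Centrality~\cite{Shimbel} counts these paths instead, and Random Walk Betweenness~\cite{Bloechl} counts visits of a random walk.

An axiomatic characterization helps to choose among such measures, because it reduces a formula to properties that can be accepted or rejected one at a time. For medial centralities, the first such result is due to Ko\'sny and Skibski~\cite{KS}. They fix one target $t$, reachable from every node. Their main theorem says that the part of Betweenness generated by traffic to $t$ is the only measure satisfying Locality, Additivity, Node Redirect, Target Proxy, Symmetry, Direct Link Domination and Atom $1$-$1$. They prove similar theorems for the other two measures, and name the case of arbitrarily many targets as the ultimate goal.

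The difficulty is that their axioms treat the target differently from the other nodes. In the standard measures every node is a target, and Node Redirect, their main tool, fails. One could postulate that a centrality is a sum of single-target centralities obeying their axioms. This would assume the form of the answer, and it would constrain summands that cannot be observed in an unweighted graph.

In this paper, we solve the problem using axioms that refer only to the centrality itself. The results cover unweighted graphs, arbitrary sets of sources and targets, and arbitrary non-negative source and target weights. In each case, the axioms range over all directed multigraphs of that kind. In particular, the unweighted result uses no weights and no distinguished nodes.

Three axioms are common to all measures. \emph{Locality} says that the effect of deleting a sink depends only on the nodes that reach it, and similarly for a node without incoming edges. \emph{Edge Redirect} says that moving incoming edges between out-twins only redistributes the effect of a sink between the twins. \emph{Source Doubling} says that giving each node a new private predecessor doubles its centrality.

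Two more axioms hold for the measures based on shortest paths. \emph{Symmetry} allows us to reverse the graph, and \emph{Self-Loop} allows us to delete a self-loop. Our main result is that these five axioms and a normalization on two-node graphs characterize Betweenness Centrality. Another normalization gives Stress Centrality. In the unweighted model, we also show that the axioms for Betweenness are independent, and we find all measures that satisfy the five axioms alone.

In~\cite{KS}, the preference for short routes is assumed through Direct Link Domination, which says that a node linked to the target ignores its other edges. Here it is a consequence: we show that a detour can be folded into a self-loop, and that this lets us remove all cycles from a graph.

Finally, we replace Symmetry and Self-Loop by three other axioms and characterize Random Walk Betweenness, with the walk confined to nodes that can reach its target. Table~\ref{tab} lists the three systems.

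\begin{table}[t]
\centering
\begin{tabular}{lccc}
\textbf{Axiom} & $B$ & $S$ & $RWB$\\
\midrule
Locality, Edge Redirect, Source Doubling & $\bullet$ & $\bullet$ & $\bullet$\\
Symmetry, Self-Loop & $\bullet$ & $\bullet$ & \\
Atom $1$ & $\bullet$ & & $\bullet$\\
Atom $k$ & & $\bullet$ & \\
Root Swap, Edge Multiplication, Target Doubling & & & $\bullet$
\end{tabular}
\caption{The axioms used in each characterization.}\label{tab}
\end{table}

\subsection{Related Work}
Axioms for centrality go back to Sabidussi~\cite{Sabidussi}. One line of research tests known measures, including Betweenness, against desirable properties~\cite{BV,BDFV}. Another seeks characterizations. These are known for distance-based centralities~\cite{SS}, PageRank~\cite{WS}, other feedback centralities~\cite{WS2}, and vitality indices~\cite{Skibski,KuS}. Betweenness also appears in general frameworks~\cite{BJT,KeS}, which take shortest-path statistics as their input. We know of no characterization that derives the all-pairs measure from graph operations.

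The closest work is~\cite{KS}. Our Symmetry and Atom axioms adapt theirs, and Source Doubling takes over the role of their Target Proxy. Edge Redirect, Root Swap and Edge Multiplication adapt axioms of W\k{a}s and Skibski~\cite{WS}, which were also used in~\cite{KS}. The measures of~\cite{KS} are special cases of ours, but the axiom systems have different domains, and our proofs do not invoke their theorems. We point out the arguments borrowed from them where they occur.

Axioms about the effect of deleting a node are familiar from Myerson's Balanced Contributions~\cite{Myerson,Skibski}. Merging twins is known in symbolic dynamics as state amalgamation~\cite{LM}. Our main induction follows the state elimination method for finite automata~\cite{BM}.

\section{Preliminaries}
A \emph{graph} $G=(V,E)$ is a finite directed multigraph, possibly empty and possibly with self-loops. Nodes come from a fixed infinite set. We write $m(u,v)$ for the number of edges from $u$ to $v$. A \emph{root} is a node with no incoming edges, and a \emph{sink} is a node with no outgoing edges. Deleting a node $x$ with its edges gives $G-x$.

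A \emph{path} may repeat nodes and may have length zero. Parallel edges give different paths. We denote by $\sigma_{s,t}(G)$ the number of shortest paths from $s$ to $t$, and by $\sigma_{s,t}(G,v)$ the number of those that contain $v$, possibly as an endpoint. The subgraph induced by the nodes that reach $t$ is $G_{\to t}$. The subgraph induced by the nodes reachable from $s$ is $G_{s\to}$.

Distinct nodes $u,v$ are \emph{out-twins} if $m(u,w)=m(v,w)$ for all $w\in V$. To \emph{merge} $u$ into its out-twin $v$, we delete the outgoing edges of $u$, change the end of each remaining edge entering $u$ to $v$, and delete $u$. \emph{In-twins} and their merging are defined in the same way with all directions reversed.

An \emph{atom} is a graph with two nodes $s,t$ and $k\ge1$ edges, all from $s$ to $t$.

\subsection{Our Setting}
Fix a non-empty set $W\subseteq\mathbb R_{\ge0}^2$ that is closed under exchanging the two coordinates. Every node $v$ of a graph carries a pair $(b(v),c(v))\in W$, its \emph{source weight} and \emph{target weight}. Operations on graphs, including merging, keep the weights of the surviving nodes unless we say otherwise. The main cases are:
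\begin{itemize}
\item $W=\{(1,1)\}$, the \emph{unweighted model};
\item $W=\{0,1\}^2$, arbitrary sets of sources and targets;
\item $W=\mathbb R_{\ge0}^2$, arbitrary weights.
\end{itemize}
All statements hold for every such $W$, unless they name the unweighted model.

\subsection{Centralities}
A \emph{centrality} $F$ assigns a real number $F_v(G)$ to each node $v$ of each graph $G$. We assume neither non-negativity nor invariance under isomorphism. We put $F_v(G)=0$ for $v\notin V$ and regard $F(G)$ as a vector. The \emph{impact} of a root or sink $x$ is the vector
\[\Delta_xF(G)=F(G)-F(G-x).\]

The measures that we characterize have the form
\begin{equation}\label{eq:pairs}
X_v(G)=\sum_{s,t\in V}b(s)\,c(t)\,\delta^{s,t}_v(G),
\end{equation}
where the \emph{pair score} $\delta^{s,t}(G)$ is zero if $t$ is not reachable from $s$. The remaining scores are as follows.

\begin{definition}
For $f:\mathbb N_+\to\mathbb R$, the centrality $B^f$ has pair scores
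\[\delta^{s,t}_v(G)=f(\sigma_{s,t}(G))\cdot\frac{\sigma_{s,t}(G,v)}{\sigma_{s,t}(G)}.\]
\emph{Betweenness Centrality} $B$ is the case $f(k)=1$. \emph{Stress Centrality} $S$ is the case $f(k)=k$.
\end{definition}

\begin{definition}\label{def:rwb}
Consider the walk on $G_{\to t}$ that starts at $s$, follows a uniformly chosen outgoing edge in each step, and stops as soon as it is at $t$. In \emph{Random Walk Betweenness} $RWB$, the score $\delta^{s,t}_v(G)$ is the expected number of visits of this walk to $v$, counting its initial and final positions.
\end{definition}

In a strongly connected graph $G_{\to t}=G$, so the walk is unrestricted. If $c$ is the indicator of one node reachable from all nodes, we recover the three measures of~\cite{KS}. As in that paper, the endpoints of a path receive credit. Corollary~\ref{cor} treats Freeman's convention, in which they do not.

\begin{example}\label{ex}
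Take the unweighted graph with edges $(s,u),(s,v),(v,t)$ and two edges $(u,t)$. Node $u$ is credited by the pairs $(u,u),(s,u),(u,t),(s,t)$. In this order, $B_u=1+1+1+\frac23$, $S_u=1+1+2+2$ and $RWB_u=1+1+1+\frac12$.
\end{example}

\section{Axiomatization of Betweenness Centrality}
We introduce three axioms shared by all our measures, then two axioms for measures based on shortest paths, and finally a normalization.

\subsection{Common Axioms}
For $u\in V$, let $G+u^+$ be $G$ with a new node $u^+$ that has the weights of $u$ and the single edge $(u^+,u)$. Let $G^+$ be the result of adding such a node for every $u\in V$. The names of new nodes are arbitrary.

\begin{axiom}[Locality]
For every graph $G$, every sink $t$ satisfies $\Delta_tF(G)=\Delta_tF(G_{\to t})$, and every root $s$ satisfies $\Delta_sF(G)=\Delta_sF(G_{s\to})$.
\end{axiom}

\begin{axiom}[Edge Redirect]
Let $G,G'$ have the same nodes and weights. Suppose that $u,v$ are out-twins in both, and that merging $u$ into $v$ turns both into the same graph. Then, for every sink $t\notin\{u,v\}$, the vectors $\Delta_tF(G)$ and $\Delta_tF(G')$ agree outside $\{u,v\}$ and have the same sum over $\{u,v\}$.
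\end{axiom}

\begin{axiom}[Source Doubling]
For every graph $G$ and $v\in V$, we have $F_v(G^+)=2F_v(G)$.
\end{axiom}

A sink cannot relay anything, so its impact comes from the traffic addressed to it. \emph{Locality} says that this traffic is unaffected by nodes that cannot reach the sink. It says the analogous thing about traffic sent by a root.

In \emph{Edge Redirect}, the two graphs differ only in how incoming edges are divided between the twins. This matters for traffic addressed to the twins, which is why Node Redirect fails with many targets. The axiom asks only that it not matter for traffic addressed to another node that is a sink.

In \emph{Source Doubling}, each node gains a client who sends as much as the node does and can only send through it. The original nodes then carry twice their former load.

\subsection{Shortest-Paths Axioms}
Let $G^R$ be $G$ with all edges reversed and with source and target weights exchanged.

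\begin{axiom}[Symmetry]
For every graph $G$, we have $F(G^R)=F(G)$.
\end{axiom}

\begin{axiom}[Self-Loop]
If $G'$ is obtained from $G$ by deleting a self-loop, then $F(G')=F(G)$.
\end{axiom}

\emph{Symmetry} holds when traffic in the reversed network retraces the original routes. \emph{Self-Loop} holds when a node never forwards a packet to itself.

\subsection{Atom Axiom}
\begin{axiom}[Atom $1$]
For every atom $G$ with edges from $s$ to $t$ and every $v\in\{s,t\}$, we have $F_v(G)=b(v)c(v)+b(s)c(t)$.
\end{axiom}

Each node is credited for the traffic it sends to itself and for the traffic from $s$ to $t$. In the unweighted model, both centralities equal $2$.

\begin{theorem}\label{thm:b}
A centrality satisfies Locality, Edge Redirect, Source Doubling, Symmetry, Self-Loop and Atom~$1$ if and only if it is Betweenness Centrality. In the unweighted model, none of these axioms follows from the other five.
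\end{theorem}

\begin{proof}[Sketch of the proof]
The full proof is in Appendix~\ref{app:b}. Betweenness satisfies the axioms by Lemma~\ref{lem:sat}. For uniqueness, we take the difference of two solutions and study the joint effect $\Phi$ of deleting a root and a sink. For $\Phi$, twins can be merged although they are targets (Lemma~\ref{lem:rules}). We then proceed in three steps.
\begin{itemize}
\item A two-edge detour around an edge can be folded into a self-loop at either end of that edge. Comparing the two foldings shows that the detour has no effect (Lemma~\ref{lem:bypass}).
\item The same follows for longer detours and for pendant cycles (Lemma~\ref{lem:detour}).
\item Branching nodes can now be eliminated one by one, until only parallel paths remain. These reduce to an atom, so $\Phi=0$ (Lemma~\ref{lem:elim}).
\end{itemize}
Source Doubling and Symmetry then show that the difference itself is zero (Lemma~\ref{lem:unique}).
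\end{proof}

Let $B^\circ_v$ be defined as $B_v$, but with the sum restricted to $s,t\ne v$. Let $\rho_v(G)$ be the number of nodes other than $v$ that are reachable from $v$.

\begin{corollary}\label{cor}
In the unweighted model, $B^\circ$ is the only centrality that satisfies Locality, Edge Redirect, Symmetry and Self-Loop, vanishes on atoms, and obeys $F_v(G^+)=2F_v(G)+\rho_v(G)$ for all $G$ and $v\in V$.
\end{corollary}

\section{Axiomatization of Stress Centrality}
Stress Centrality differs from Betweenness only in the normalization.

\begin{axiom}[Atom $k$]
For every atom $G$ with $k$ edges from $s$ to $t$ and every $v\in\{s,t\}$, we have $F_v(G)=b(v)c(v)+k\cdot b(s)c(t)$.
\end{axiom}

\begin{theorem}\label{thm:s}
A centrality satisfies Locality, Edge Redirect, Source Doubling, Symmetry, Self-Loop and Atom~$k$ if and only if it is Stress Centrality.
\end{theorem}

The single-target proof in~\cite{KS} allows the value on an atom to be any non-negative function of $k$. In the unweighted model, we show that one function of $k$ is all the freedom left by the first five axioms.

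\begin{theorem}\label{thm:f}
In the unweighted model, a centrality satisfies Locality, Edge Redirect, Source Doubling, Symmetry and Self-Loop if and only if it equals $B^f$ for some $f:\mathbb N_+\to\mathbb R$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:s}.

\section{Axiomatization of Random Walk Betweenness}
Let $G^{(k)}$ be obtained from $G$ by adding, for each $u\in V$, a new sink $u^-$ with the weights of $u$ and $k$ edges $(u,u^-)$.

\begin{axiom}[Root Swap]
Let $t$ be a sink of $G$ that is reachable from every node. Let $r,r'$ be distinct roots with equal weights and equal out-degrees. Replacing edges $(r,w),(r',w')$ by $(r,w'),(r',w)$ does not change $\Delta_tF(G)$.
\end{axiom}

\begin{axiom}[Edge Multiplication]
For every $k\ge1$, replacing each outgoing edge of one node by $k$ copies does not change $F(G)$.
\end{axiom}

\begin{axiom}[Target Doubling]
For every graph $G$ and $v\in V$, we have $\lim_{k\to\infty}F_v(G^{(k)})=2F_v(G)$.
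\end{axiom}

\emph{Root Swap} is a version of Edge Swap~\cite{WS} for roots, where no condition on their centralities is needed. \emph{Edge Multiplication} says that only the proportions of outgoing edges count. \emph{Target Doubling} gives each node a client who receives traffic through it. A packet may miss the exit to its client, but the resulting extra traffic should vanish as the exit widens.

\begin{theorem}\label{thm:r}
A centrality satisfies Locality, Edge Redirect, Source Doubling, Root Swap, Edge Multiplication, Target Doubling and Atom~$1$ if and only if it is Random Walk Betweenness, as given in Definition~\ref{def:rwb}.
\end{theorem}

\begin{proof}[Sketch of the proof]
The full proof is in Appendix~\ref{app:r}. For the difference of two solutions, we attach a new root to a node $u$ and view $\Phi$ as a function of $u$. This function is harmonic and vanishes at the sink, so it is zero. Hence no sink has any impact, and Target Doubling forces the difference to vanish.
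\end{proof}

\section{Conclusions}
We characterized Betweenness, Stress and Random Walk Betweenness with arbitrarily many targets, including the case in which all nodes are targets and there are no weights. The three measures share three axioms. Together with these, Symmetry and Self-Loop suffice to confine traffic to shortest paths.

Our proofs use roots, sinks, parallel edges and self-loops. The theorems determine the measures on undirected graphs, viewed as symmetric directed graphs, but they do not apply if the axioms are imposed on those graphs alone. Finding such a characterization remains open. We have also not settled whether the axioms of Theorem~\ref{thm:r} are independent.

\appendix

\section{Proof of Theorem~\ref{thm:b}}\label{app:b}
We call Locality, Edge Redirect and Source Doubling the \emph{common axioms}. Every axiom other than the two Atom axioms is a homogeneous linear condition on $F$. So if two centralities satisfy it, their difference does too.

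\subsection{Betweenness $\Rightarrow$ Axioms}

\begin{lemma}\label{lem:sat}
$RWB$ and every $B^f$ satisfy the common axioms. Every $B^f$ satisfies Symmetry and Self-Loop. Moreover, $B$ and $RWB$ satisfy Atom~$1$, and $S$ satisfies Atom~$k$.
\end{lemma}

\begin{proof}
Let $X$ be one of these measures.

\emph{Locality.} The vector $\delta^{s,t}(G)$ is supported on the nodes that lie on paths from $s$ to $t$, and it depends only on the subgraph they induce. A sink lies on such a path only if it equals $t$, and a root only if it equals $s$. Hence, for a sink $t$ and a root $s$ respectively,
\begin{equation}\label{eq:impact}
\Delta_tX(G)=\sum_{r\in V}b(r)c(t)\delta^{r,t}(G),\qquad
\Delta_sX(G)=\sum_{r\in V}b(s)c(r)\delta^{s,r}(G).
\end{equation}
The first sum is the same in $G_{\to t}$, and the second is the same in $G_{s\to}$.

\emph{Edge Redirect.} Let $H$ be the merged graph. Let $\pi$ send $u$ to $v$ and fix all other nodes. For each node $r$ of $G$, there is a bijection from its outgoing edges to the outgoing edges of $\pi(r)$ in $H$ that applies $\pi$ to their ends. These bijections match the paths from $s$ to $t$ in $G$ with the paths from $\pi(s)$ to $t$ in $H$, and they preserve length. In particular, $r$ reaches $t$ if and only if $\pi(r)$ does, so the matching also preserves the probabilities of the random walk.

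A shortest path visits a node at most once, so all our scores are weighted counts of visits. Therefore $\delta^{\pi(s),t}(H)$ arises from $\delta^{s,t}(G)$ by moving the entry of $u$ to $v$ and adding it there. The same holds for $G'$, and \eqref{eq:impact} gives the axiom.

\emph{Source Doubling.} For $s,t,v\in V$ we have $\delta_v^{s^+,t}(G^+)=\delta_v^{s,t}(G^+)=\delta_v^{s,t}(G)$. Pairs whose target is a new node give nothing to $v$. Since $b(s^+)=b(s)$, the sum \eqref{eq:pairs} doubles.

\emph{Other axioms.} Reversal is a bijection on shortest paths, and no shortest path uses a self-loop. The values on atoms follow directly from the definitions.
\end{proof}

\subsection{Axioms $\Rightarrow$ Betweenness}
A \emph{channel} is a triple $(G,s,t)$ in which $s$ is a root of $G$, $t$ is a sink, and $s\ne t$. All other nodes are \emph{inner}. For a centrality $F$, define
\begin{align*}
\Phi(G,s,t)&=F(G)-F(G-s)-F(G-t)+F(G-s-t)\\
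&=\Delta_sF(G)-\Delta_sF(G-t)=\Delta_tF(G)-\Delta_tF(G-s).
\end{align*}
We write $\Phi(G)$ when $s$ and $t$ are clear. Equalities are between vectors. Thus, if adding or deleting nodes \emph{preserves} $\Phi$, the entries of those nodes are zero.

\begin{lemma}[Decomposition]\label{lem:dec}
If $F$ satisfies the common axioms, then for every graph $G$ and $v\in V$,
\begin{equation}\label{eq:dec}
F_v(G)=\sum_{u\in V}\Delta_{u^+}F_v(G+u^+).
\end{equation}
If $F$ also vanishes on atoms, then it vanishes on edgeless one-node graphs, $\Phi$ vanishes on atoms, and for every sink $t$ of $G$ and $v\in V$,
\begin{equation}\label{eq:dec2}
\Delta_tF_v(G)=\sum_{u\in V-\{t\}}\Phi_v(G+u^+,u^+,t).
\end{equation}
\end{lemma}

\begin{proof}
Delete the new roots of $G^+$ one by one. By Locality, the impact of $u^+$ at the time of its deletion is $\Delta_{u^+}F(G+u^+)$. These impacts sum to $F(G^+)-F(G)$, so Source Doubling gives \eqref{eq:dec}. Note that \eqref{eq:dec} also holds for a node $v$ outside $G^+$, as both sides are zero.

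Now let $F$ vanish on atoms. If $G$ is a single node without edges, then $G^+$ is an atom, so $F(G)=0$. Hence $\Phi$ vanishes on atoms. Finally, subtract \eqref{eq:dec} for $G-t$ from \eqref{eq:dec} for $G$. This gives \eqref{eq:dec2} with one extra term, $\Delta_{t^+}F_v(G+t^+)$. As $t$ is a sink, Locality lets us compute this term in the atom on $t^+,t$, where it is zero.
\end{proof}

\begin{lemma}[Channel Rules]\label{lem:rules}
If $F$ satisfies the common axioms, then every channel $(G,s,t)$ obeys the following rules.
\begin{itemize}
\item \emph{(Pruning)} Deleting an inner root or an inner sink preserves $\Phi$.
\item \emph{(Merging)} If $H$ is obtained by merging an inner node $u$ into an inner out-twin $v$, then $\Phi_v(H)=\Phi_u(G)+\Phi_v(G)$, and $\Phi_w(H)=\Phi_w(G)$ for $w\notin\{u,v\}$.
\item \emph{(Renaming)} Renaming inner nodes and changing their weights within $W$ only renames the entries of $\Phi$.
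\item \emph{(Proxy)} For $v\in V$, we have $\Phi_v(G+s^+,s^+,t)=\Phi_v(G,s,t)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Pruning.} An inner root is not reachable from $s$. By Locality, deleting it changes neither $\Delta_sF(G)$ nor $\Delta_sF(G-t)$. For an inner sink, use $\Delta_tF(G)$ and $\Delta_tF(G-s)$.

\emph{Merging.} Obtain $G'$ by changing the end of every edge entering $u$ to $v$. In $G'$, node $u$ is a root and an out-twin of $v$, and merging it into $v$ gives $G'-u=H$. Apply Edge Redirect to $G,G'$ and to $G-s,G'-s$. We get that $\Phi(G)$ and $\Phi(G')$ agree outside $\{u,v\}$ and have the same sum over $\{u,v\}$. By Pruning, $\Phi(G')=\Phi(H)$.

\emph{Renaming.} We follow the proof of Anonymity in~\cite{KS}. Add a new root $v'$, with any weights in $W$, as an out-twin of the inner node $v$. This preserves $\Phi$ by Pruning. Merging $v$ into $v'$ replaces $v$ by $v'$ and transfers its entry. Every renaming is a sequence of such replacements.

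\emph{Proxy.} Subtract \eqref{eq:dec} for $G-s$ from \eqref{eq:dec} for $G$. For $u\ne s$, the root $s$ is not reachable from $u^+$, so the terms of $u$ cancel by Locality. What remains is
\[\Delta_sF_v(G)=\Delta_{s^+}F_v(G+s^+)\qquad\text{for }v\in V.\]
The same identity holds with $G-t$ in place of $G$; for $v=t$ both of its sides are zero. Subtracting the two identities gives the rule.
\end{proof}

In Lemmas~\ref{lem:bypass}--\ref{lem:elim}, $F$ satisfies the common axioms, Symmetry and Self-Loop. Symmetry gives $\Phi(G^R,t,s)=\Phi(G,s,t)$. Hence Merging also holds for inner in-twins. Likewise, Proxy also holds at the other end, where $t$ gets a single edge to a new sink with the weights of $t$. By Self-Loop, adding or deleting self-loops at inner nodes preserves $\Phi$. By Renaming, the weights of inner nodes can be ignored.

To add a \emph{bypass} of an edge $(u,w)$ means to add a new node $x$ and edges $(u,x),(x,w)$, while keeping $(u,w)$.

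\begin{lemma}[Bypass]\label{lem:bypass}
Adding a bypass of any edge of a channel preserves $\Phi$.
\end{lemma}

\begin{proof}
Let $H$ be $G$ with a bypass $x$ of $(u,w)$. After applying Proxy at both ends of both channels, we may assume that $u$ and $w$ are inner. Delete all self-loops from both graphs.

\emph{Case 1: $u\ne w$.} Obtain $H_1$ from $H$ as follows. Add a node $y$ with a copy of every incoming edge of $u$. Then move the start of $(u,x)$, and of one edge $(u,w)$, to $y$. The nodes $y,u$ are in-twins, and merging $y$ into $u$ gives $H$.

We can also reduce $H_1$ to $G$. Add a self-loop at $x$. Now each of $x,y$ has one edge to $x$, one edge to $w$, and no other outgoing edges. Merge $x$ into its out-twin $y$, delete the resulting self-loop at $y$, and merge $y$ into its in-twin $u$. The result is $G$. Comparing the two reductions, we get
\begin{equation}\label{eq:fold}
\Phi_u(H)+\Phi_x(H)=\Phi_u(G),\qquad \Phi_z(H)=\Phi_z(G)\quad\text{for }z\notin\{u,x\}.
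\end{equation}
The same argument in the reversed channel gives \eqref{eq:fold} with $w$ in place of $u$. In particular, it gives $\Phi_u(H)=\Phi_u(G)$. Hence $\Phi_x(H)=0$ and $\Phi(H)=\Phi(G)$.

\emph{Case 2: $u=w$.} Let $O$ be the multiset of ends of the outgoing edges of $u$ in $G$. As self-loops were deleted, $u\notin O$. We use the following consequence of Case 1.
\begin{quote}
$(*)$ In a channel containing $G$, let $z$ be an inner node whose only incoming edge is $(u,z)$. Adding edges from $z$ to $O$ preserves $\Phi$.
\end{quote}
Indeed, add a bypass of each edge from $u$ to $O$. The new nodes have zero entries and are in-twins of $z$, so we can merge them into $z$.

Obtain $H_1$ from $H$ by adding edges from $x$ to $O$ and one self-loop at each of $u,x$. By $(*)$, $\Phi(H_1)=\Phi(H)$. In $H_1$, the outgoing edges of both $u$ and $x$ lead to $O+\{u,x\}$. Merging $x$ into $u$ gives $G$ with two self-loops. So \eqref{eq:fold} holds again, and it remains to show that $\Phi_x(H)=0$.

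Obtain $H_2$ from $G$ by adding nodes $x,y$ and edges such that the outgoing edges of each of $u,x,y$ lead to $O+\{x,y\}$. These three nodes are out-twins. We make three observations.
\begin{itemize}
\item Merging $y$ into $u$ gives $H_1$. So $\Phi_x(H_2)=\Phi_x(H)$.
\item Exchanging $x$ and $y$ preserves the edges of $H_2$. So $\Phi_x(H_2)=\Phi_y(H_2)$ by Renaming.
\item Merging $y$ into $x$ and deleting self-loops gives a graph $H_3$. It consists of $G$, two edges $(u,x)$, and edges from $x$ to $O$. We have $\Phi_x(H_3)=\Phi_x(H_2)+\Phi_y(H_2)$.
\end{itemize}
Thus $\Phi_x(H_3)=2\Phi_x(H)$. But $H_3$ can also be built from $G$ in another way. Attach two new sinks to $u$ by one edge each, apply $(*)$ to both, and merge them as out-twins. By Pruning and $(*)$, both had zero entries before the merge. Hence $\Phi_x(H_3)=0$, and so $\Phi_x(H)=0$.
\end{proof}

A \emph{thread} from $u$ to $w$ is a path of positive length from $u$ to $w$ whose internal nodes are distinct, differ from $u$ and $w$, and have in-degree and out-degree one. It is \emph{closed} if $u=w$. When we add a thread, its internal nodes are new.

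\begin{lemma}[Detour]\label{lem:detour}
If a channel has a thread from $u$ to $w$, then adding a longer thread from $u$ to $w$ preserves $\Phi$. Adding a closed thread at an inner node also preserves $\Phi$.
\end{lemma}

\begin{proof}
First, let the lengths differ by one. Let the old thread have internal nodes $p_1,\dots,p_n$ and the new one $q_1,\dots,q_{n+1}$. Call the old graph $G$ and the new one $H$. For $n=0$, this is Lemma~\ref{lem:bypass}.

For $n\ge1$, merge $q_i$ into $p_i$ for $i=1,\dots,n$ in turn. Each pair consists of in-twins when it is merged. The result is $G$ with a bypass $q_{n+1}$ of $(p_n,w)$. By Lemma~\ref{lem:bypass},
\[\Phi_{q_{n+1}}(H)=0,\qquad \Phi_{p_i}(H)+\Phi_{q_i}(H)=\Phi_{p_i}(G)\quad(1\le i\le n),\]
and all other entries of $\Phi(H)$ and $\Phi(G)$ agree. Alternatively, merge $q_{i+1}$ into its out-twin $p_i$ for $i=n,\dots,1$. The result is $G$ with a bypass $q_1$ of $(u,p_1)$, so
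\[\Phi_{p_i}(H)+\Phi_{q_{i+1}}(H)=\Phi_{p_i}(G)\quad(1\le i\le n).\]
Therefore $\Phi_{q_1}(H)=\dots=\Phi_{q_{n+1}}(H)=0$, and $\Phi(H)=\Phi(G)$.

For general lengths $\ell<\ell'$, add threads of lengths $\ell+1,\dots,\ell'$ in this order. Then delete those of lengths $\ell'-1,\dots,\ell+1$ in this order. At every step, a thread shorter by one is present, so $\Phi$ is preserved.

A closed thread of length one is a self-loop. To add a longer one, add a self-loop, apply the first claim, and delete the self-loop.
\end{proof}

\begin{lemma}[Elimination]\label{lem:elim}
If $F$ vanishes on atoms, then $\Phi=0$ on every channel.
\end{lemma}

\begin{proof}
Call a set $K$ with $\{s,t\}\subseteq K\subseteq V$ a \emph{skeleton} if $G$ can be built from the edgeless graph on $K$ by adding threads between nodes of $K$. The set $V$ is always a skeleton. We use induction on the size of a skeleton. Below, ``thread'' refers to the threads of this construction.

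\emph{Base case: $K=\{s,t\}$.} All threads lead from $s$ to $t$. If there are none, then $\Phi=0$ by Locality. Otherwise, by Lemma~\ref{lem:detour}, we may delete all threads but the shortest ones. Suppose that $k$ threads of length $n+1$ remain. For $0\le j\le n+1$, let $L_j$ be the set of nodes at distance $j$ from $s$. By Renaming, the nodes of $L_j$ have equal entries. So it suffices to show that their sum is zero. We argue as in the distance-two case of~\cite{KS}.

Fix $0\le i\le n$. Merge each of $L_1,\dots,L_i$, in this order, into one node, as in-twins. Then merge each of $L_n,\dots,L_{i+1}$, in this order, into one node, as out-twins. We obtain a chain $s=p_0,p_1,\dots,p_{n+1}=t$ with $k$ edges from $p_i$ to $p_{i+1}$ and single edges elsewhere. The entry of $p_j$ is the sum over $L_j$.

By Renaming, we may give $p_1,\dots,p_i$ the weights of $s$, and $p_{i+1},\dots,p_n$ the weights of $t$. The chain then arises from the atom on $p_i,p_{i+1}$ by repeated use of Proxy. By Lemma~\ref{lem:dec}, the entries of $p_i$ and $p_{i+1}$ are zero. As $i$ was arbitrary, all the sums vanish.

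\emph{Inductive step.} Choose $u\in K-\{s,t\}$. By Lemma~\ref{lem:detour}, we may delete all closed threads at $u$. Let $P_1,\dots,P_\alpha$ be the threads that enter $u$, and $Q_1,\dots,Q_\beta$ the threads that leave it.

If $\alpha=0$ or $\beta=0$, use Pruning to delete $u$ and then, one by one, the internal nodes of these threads. The remaining channel has skeleton $K-\{u\}$, so $\Phi(G)=0$.

Otherwise, obtain $H$ by replacing $u$ and these threads with $\alpha\beta$ threads $T_{ij}$ that have no internal nodes in common. Thread $T_{ij}$ is a copy of $P_i$ followed by $Q_j$, with the same start and end as that path. It may be closed. The channel $H$ has skeleton $K-\{u\}$, so $\Phi(H)=0$. We recover $G$ from $H$ by merging inner twins.
\begin{enumerate}
\item For each $i$, go forwards along $T_{i1},\dots,T_{i\beta}$ and merge corresponding internal nodes, up to and including the copies of $u$. At each step, these nodes have one incoming edge each, all from the same node, so they are in-twins. This leaves one copy of $P_i$, ending in a node $u_i$.
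\item For each $j$, go backwards along the $\alpha$ copies of $Q_j$ and merge their corresponding internal nodes. At each step, they are out-twins.
\item Each $u_i$ now has, for every $j$, one edge to the second node of $Q_j$, and no other outgoing edges. Merge the out-twins $u_1,\dots,u_\alpha$.
\end{enumerate}
The result is $G$ up to the names of inner nodes. So every entry of $\Phi(G)$ is a sum of entries of $\Phi(H)$, and hence zero.
\end{proof}

\begin{lemma}\label{lem:unique}
A centrality $F$ that satisfies the common axioms, Symmetry and Self-Loop, and vanishes on atoms, is zero on every graph.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:elim} and \eqref{eq:dec2}, every sink has zero impact. By Symmetry, so does every root. Now \eqref{eq:dec} gives $F=0$.
\end{proof}

If $F$ satisfies the six axioms of Theorem~\ref{thm:b}, then by Lemma~\ref{lem:sat} the difference $F-B$ meets the assumptions of Lemma~\ref{lem:unique}. Hence $F=B$, which proves the characterization.

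\begin{proof}[Proof of Corollary~\ref{cor}]
The centrality $B-B^\circ$ has the form \eqref{eq:pairs}, where $\delta^{s,t}$ is the indicator of $\{s,t\}$ whenever $t$ is reachable from $s$. It satisfies Locality, Edge Redirect, Symmetry and Self-Loop by the arguments of Lemma~\ref{lem:sat}. Hence so does $B^\circ$, which also vanishes on atoms. In $G^+$, the pairs $(s^+,t)$ with $s\neq v$ give $v$ a total of $B^\circ_v(G)$, and the pairs $(v^+,t)$ give it $\rho_v(G)$. So $B^\circ$ has all the listed properties. If $F$ has them too, then $F-B^\circ$ satisfies Source Doubling, and Lemma~\ref{lem:unique} gives $F=B^\circ$.
\end{proof}

\subsection{Independence}
We work in the unweighted model. For each axiom, we give a centrality that satisfies the other five. Examples 2--5 have the form \eqref{eq:pairs}.
\begin{enumerate}
\item \emph{Locality:} $F_v(G)=|V|$ for $v\in V$.
\item \emph{Edge Redirect:} Betweenness, computed after replacing parallel edges by single edges.
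\item \emph{Source Doubling:} Betweenness, with the sum restricted to pairs at distance at most one.
\item \emph{Symmetry:} $\delta_v^{s,t}$ is the probability that $v$ is visited by a packet that starts at $s$ and always chooses uniformly among the edges bringing it closer to $t$. This is a form of load centrality~\cite{GKK}.
\item \emph{Self-Loop:} $\delta_v^{s,t}$ is the mean number of visits to $v$ over all paths from $s$ to $t$ that are at most one edge longer than a shortest path.
\item \emph{Atom $1$:} Stress Centrality.
\end{enumerate}
The first example ignores edges, so it satisfies Edge Redirect, Symmetry and Self-Loop. It doubles on $G^+$ and equals $2$ on atoms. The sixth is covered by Lemma~\ref{lem:sat}.

For the others, we reuse the proof of that lemma. In examples 2--5, the score of a pair is supported on, and determined by, the subgraph induced by the paths between the pair. This gives Locality. The path bijection preserves lengths and distances to $t$, which gives Edge Redirect for 3--5. Prepending the edge $(s^+,s)$ preserves the scores of old nodes in 2, 4 and 5, which gives Source Doubling. The definitions in 2, 3 and 5 are invariant under reversal, and those in 2--4 ignore self-loops. All four equal $2$ on atoms.

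Each example differs from $B$. For the first, take two isolated nodes. For 2--4, take node $u$ in Example~\ref{ex}, where the term $\frac23$ becomes $\frac12$, $0$ and $\frac12$. For the fifth, take one node with one self-loop, which gets $\frac32$. For the sixth, take an atom with two edges. By the characterization, each example therefore violates the remaining axiom. This completes the proof of Theorem~\ref{thm:b}.\qed

\section{Proofs of Theorems~\ref{thm:s} and~\ref{thm:f}}\label{app:s}
In both theorems, the stated measures satisfy the axioms by Lemma~\ref{lem:sat}. If $F$ satisfies the axioms of Theorem~\ref{thm:s}, then $F-S=0$ by Lemma~\ref{lem:unique}.

Now let $F$ satisfy the axioms of Theorem~\ref{thm:f}, and let $A$ be the atom with $k$ edges from $s$ to $t$. Applying Proxy at both ends makes $s$ and $t$ inner without changing their entries. So, by Renaming, $\Phi_s(A)$ and $\Phi_t(A)$ depend only on $k$. By Symmetry they are equal; call this value $f(k)$.

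Let $z_v$ be the centrality of $v$ in the edgeless graph on $\{v\}$. By the definition of $\Phi$, we have $F_v(A)=z_v+f(k)$ for $v\in\{s,t\}$. Source Doubling for the one-node graph gives $z_v+f(1)=2z_v$. Hence $F_v(A)=f(1)+f(k)=B^f_v(A)$. By Lemma~\ref{lem:unique}, $F-B^f=0$.\qed

\section{Proof of Theorem~\ref{thm:r}}\label{app:r}

\subsection{Random Walk Betweenness $\Rightarrow$ Axioms}
Lemma~\ref{lem:sat} covers the common axioms and Atom~$1$.

\begin{lemma}
$RWB$ satisfies Root Swap, Edge Multiplication and Target Doubling.
\end{lemma}

\begin{proof}
\emph{Root Swap.} In \eqref{eq:impact}, only the walks that start at $r$ or $r'$ are affected. These two walks have equal weights, and each visits its own root exactly once. As the out-degrees are equal, the swap preserves the sum of their distributions after the first step. Later steps do not use the swapped edges.

\emph{Edge Multiplication.} The transition probabilities in each $G_{\to t}$ do not change.

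\emph{Target Doubling.} Pairs of old nodes keep their scores, and pairs with a new source give nothing to old nodes. Consider a pair $(s,t^-)$ such that $s\in V$ reaches $t$. Its walk runs on $G_{\to t}$ extended by $t^-$. Until it first visits $t$, it behaves as the walk of the pair $(s,t)$.

Let $d$ be the out-degree of $t$ in $G_{\to t}$. At each visit to $t$, the walk moves to $t^-$ with probability $k/(k+d)$. Otherwise it makes an excursion back to $t$. Since every node of $G_{\to t}$ reaches $t$, the expected length of an excursion is finite, and it does not depend on $k$. The expected number of excursions is $d/k$. Hence $\delta_v^{s,t^-}(G^{(k)})\to\delta_v^{s,t}(G)$ for $v\in V$. As $c(t^-)=c(t)$, the axiom follows.
\end{proof}

\subsection{Axioms $\Rightarrow$ Random Walk Betweenness}
It suffices to apply the following lemma to the difference between a solution and $RWB$.

\begin{lemma}
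A centrality $F$ that satisfies the common axioms, Root Swap, Edge Multiplication and Target Doubling, and vanishes on atoms, is zero on every graph.
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:dec} and~\ref{lem:rules} apply to $F$. Fix a graph $G$ with a sink $t$ that is reachable from every node. Fix also $\omega\in W$, and give all new nodes the weights $\omega$.

For a non-empty multiset $O$ of nodes of $G$, let $G_{r,O}$ be $G$ with a new root $r$ whose edges lead to $O$. Let $h(O)$ be the restriction of $\Phi(G_{r,O},r,t)$ to $V$, and let $g(O)$ be its entry at $r$. By Proxy and Renaming, neither depends on the name of $r$. By Edge Multiplication in $G_{r,O}$ and $G_{r,O}-t$, we have $h(d\cdot O)=h(O)$ for $d\ge1$. If all edges of $r$ lead to $t$, Locality lets us compute $\Phi$ in an atom. So
\begin{equation}\label{eq:boundary}
g(d\cdot\{t\})=0\qquad\text{and}\qquad h(\{t\})=0.
\end{equation}

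Let $H$ be $G$ with new roots $r_1,\dots,r_n$ whose edges lead to such multisets $O_1,\dots,O_n$. Deleting these roots one by one from $H$ and from $H-t$, and using Locality, gives
\begin{equation}\label{eq:roots}
\Delta_tF(H)=\Delta_tF(G)+\sum_{i=1}^n\Phi(G_{r_i,O_i},r_i,t).
\end{equation}

Let $O=\{w_1,\dots,w_d\}$. We apply Root Swap to \eqref{eq:roots} in two ways. First, take two roots with $O_1=O$ and $O_2=d\cdot\{t\}$, and exchange all their edges by $d$ swaps. The entry at $r_1$, together with \eqref{eq:boundary}, shows that $g(O)=0$.

Second, as in the Siphon Split lemma of~\cite{KS}, take $d$ roots with $O_i=O$. For all $i<j$, swap the ends of $(r_i,w_j)$ and $(r_j,w_i)$. Afterwards $O_i=d\cdot\{w_i\}$. The entries on $V$ show that
\begin{equation}\label{eq:mean}
h(O)=\frac1d\sum_{i=1}^d h(\{w_i\}).
\end{equation}

Now let $u\in V-\{t\}$, and let $O_u$ be the multiset of ends of its outgoing edges. It is non-empty, since $u$ reaches $t$. In the channel $(G_{r,O_u}+r^+,r^+,t)$, the nodes $r$ and $u$ are inner out-twins. Merging $r$ into $u$ gives $G_{r^+,\{u\}}$. By Proxy, Merging and $g(O_u)=0$, we get $h(\{u\})=h(O_u)$.

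Fix $v\in V$. By \eqref{eq:mean}, the value of the function $u\mapsto h_v(\{u\})$ at each $u\ne t$ is its mean over the ends of the outgoing edges of $u$. So if the function attains its maximum at $u\ne t$, it also attains it at every direct successor of $u$. Following a path to $t$ and using \eqref{eq:boundary}, we see that the maximum is zero. The same holds for the minimum. Hence $h(\{u\})=0$ for all $u\in V$.

As $\omega$ was arbitrary, all terms in \eqref{eq:dec2} vanish, and $\Delta_tF(G)=0$. By Locality, every sink of every graph has zero impact. Finally, let $G$ be any graph. Deleting the new sinks of $G^{(k)}$ one by one gives $F(G^{(k)})=F(G)$ for all $k$. Target Doubling now yields $F_v(G)=2F_v(G)$ for all $v\in V$, so $F(G)=0$.
\end{proof}

\end{document}
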